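# THE RANGE OF THE INTEGRATED MEAN SQUARED ERROR APPROXIMATION FOR MULTIVARIATE POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper determines how many terms a polynomial least-squares regression can contain before the usual approximation to its integrated mean squared error (IMSE) fails. There are $q\ge2$ regressors, with a continuous positive density on a compact set with $C^2$ boundary. Let $\zeta^2$ be the largest squared length of the orthonormalized regressor vector. When the number of terms is $o(n)$, the logarithm of the norm of the inverse design matrix is $\zeta^2/n+o(\zeta^2/n+\log n)$, both in probability and in the sense of moments. For Lipschitz regression functions and error variances bounded above and below, it follows that the IMSE approximation has a sharp threshold at $\zeta^2=n\log n/(q+1)$. Below the threshold it holds uniformly over models and averaging weights. Above it we obtain the exponential rate of the IMSE. On convex polytopes, under additional smoothness, the threshold has order $n(\log n)^q$.

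## 1. INTRODUCTION

This paper studies the unconditional IMSE of polynomial least squares with a random design and no trimming. The standard approximation to this risk is the squared approximation error plus an asymptotic variance term. Hansen (2015) asked when the approximation is uniformly accurate, since this is what connects optimality results for model selection and averaging with actual risk. Following Ing and Wei (2003), he bounded the moments of the inverse design matrix under the rate condition $\zeta^2K^{1+\delta}/n\to0$, where $K$ is the number of terms, and a uniform small-ball condition. Mourtada (2022) obtained sharp expected risk bounds, also under a small-ball condition. Such conditions do not hold uniformly for polynomials of growing degree (Remark 3).

More is known about convergence in probability and about truncated estimators. The condition $\zeta^2K/n\to0$ of Newey (1997) was weakened to smallness of $\zeta^2\log n/n$ or $\zeta^2\log K/n$ by Cohen, Davenport, and Leviatan (2013), Belloni, Chernozhukov, Chetverikov, and Kato (2015), and Chen and Christensen (2015). These arguments require the design matrix to concentrate. Instability has been studied mainly for one regressor. See Coppersmith and Rivlin (1992), Rakhmanov (2007), and Adcock, Platte, and Shadrin (2019) for deterministic designs. For random designs, Xu and Zhang (2024) identify the univariate stability threshold in probability at the level of powers of $n$.

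We describe the design matrix after concentration has failed. For two or more regressors on a smooth support, the norm of its inverse is $\exp(\zeta^2/n)$ to first order in the exponent, up to factors $n^{o(1)}$. The shape of the support and the density enter only through $\zeta$. Consequently the IMSE approximation remains valid until $\zeta^2/n$ reaches $\log n/(q+1)$, and fails beyond that point.

The main idea is to remove a thin piece of the support and compute the change in the log determinant of the design matrix, once in the population and once in the sample. The first computation gives an average of population leverages. The second gives an average of *logarithms* of sample prediction variances. Crude bounds show that the two changes agree to first order. Differentiating Gram determinants is a familiar device in pluripotential theory (Berman and Boucksom, 2010). We are not aware of an earlier use of this comparison with the sample determinant.

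We also treat averaging estimators and supports with corners. For the latter we find the order of the threshold but not its constant.

## 2. MOMENTS OF THE INVERSE DESIGN MATRIX

Let $(y_i,z_i)$, $i=1,\dots,n$, be iid, where $z_i$ has distribution $P$ with density $f$ on $\mathcal Z\subset\mathbb R^q$. Let $\mathcal P_m$ be the polynomials of total degree at most $m$, a space of dimension $K_m=\binom{m+q}{q}$.

Least squares does not depend on the basis. We therefore orthonormalize the monomials in $L^2(P)$ in order of degree, and let $x_m(z)$ contain the first $K_m$ of them. Write $x_{mi}=x_m(z_i)$ and

$$\widehat Q_m=\frac1n\sum_{i=1}^n x_{mi}x_{mi}',\qquad \zeta_m^2=\sup_{z\in\mathcal Z}x_m(z)'x_m(z).$$

**Assumption 1.**

1. $q\ge2$.
2. $\mathcal Z=\{\rho\le0\}$ is compact, where $\rho\in C^2(\mathbb R^q)$ and $\nabla\rho\ne0$ wherever $\rho=0$.
3. $f$ is continuous and positive on $\mathcal Z$.

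The support need not be convex or connected. Let $d(z)$ denote distance to its boundary.

For a finite measure $\mu$, define

$$k_m(z;\mu)=\sup\Big\{p(z)^2:\ p\in\mathcal P_m,\ \int p^2d\mu\le1\Big\}.$$

This increases with $m$ and decreases with $\mu$. Let $X=\sum_i\delta_{z_i}$. Then $k_m(z;P)=x_m(z)'x_m(z)$, while $k_m(z;X)=x_m(z)'\widehat Q_m^{-1}x_m(z)/n$ is the conditional variance of the fitted value under unit error variance. Set $V_m=\sup_{z\in\mathcal Z}k_m(z;X)$. With $\|\cdot\|_S$ the spectral norm,

$$\frac{nV_m}{\zeta_m^2}\le\|\widehat Q_m^{-1}\|_S\le nV_m,\qquad \operatorname{tr}\widehat Q_m^{-1}=n\int k_m(z;X)\,dP(z).\tag{1}$$

The essential case is that of sequences $m=m_n$ for which

$$a=\frac{m^{q+1}}n\quad\text{satisfies}\quad\liminf\frac a{\log n}>0,\qquad\frac am\to0.\tag{2}$$

The last condition is equivalent to $K_m/n\to0$. We begin with a rough tail bound.

**LEMMA 1.** *Under Assumption 1 and (2), there are constants $C_*,c>0$, with $C_*$ depending only on $\mathcal Z$ and $f$, such that for $n$ large and all $s\ge C_*a$,*

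$$\mathbb P(V_m>e^s)\le\exp(-ca^{q-1}s).$$

The next result identifies the exponent. Fix a sufficiently large constant $C_1$ and write $L(k)=\min\{\log(1+k),C_1a\}$.

**LEMMA 2.** *Under Assumption 1 there is a continuous function $\kappa>0$ on $\partial\mathcal Z$, with maximum $\kappa^*$, such that:*

1. *As $m\to\infty$, $k_m(z;P)/m^{q+1}\to\kappa(z)$ uniformly on $\partial\mathcal Z$, and $\zeta_m^2/m^{q+1}\to\kappa^*$.*
2. *Under (2), $\mathbb EL(k_m(z;X))=\kappa(z)a+o(a)$ uniformly on $\partial\mathcal Z$. For any $\delta_n\to0$, $\mathbb EL(k_m(z;X))\le\kappa^*a+o(a)$ uniformly over $z\in\mathcal Z$ with $d(z)\le\delta_n$.*

*Part 2 also holds when $X$ is a Poisson process with intensity $nP$.*

**LEMMA 3.** *Under Assumption 1 and (2), for every $\varepsilon>0$ there is a $c>0$ such that for $n$ large,*

$$\mathbb P\big(V_m>e^{(\kappa^*+\varepsilon)a}\big)\le\exp(-ca^q).$$

These lemmas lead to our first main result.

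**THEOREM 1.** *Under Assumption 1, for any sequence $m=m_n$ with $K_m/n\to0$,*

$$\log\|\widehat Q_m^{-1}\|_S=\frac{\zeta_m^2}n+o_p\Big(\frac{\zeta_m^2}n+\log n\Big),$$

*and for every fixed $\gamma>0$,*

$$\frac1\gamma\log\mathbb E\|\widehat Q_m^{-1}\|_S^\gamma=\frac{\zeta_m^2}n+o\Big(\frac{\zeta_m^2}n+\log n\Big).$$

**Remark 1.** The two statements have the same exponent. Thus the growth of the moments reflects typical samples and is not produced by rare designs.

**Remark 2.** The restriction $q\ge2$ matters for the argument. Lemma 3 controls moments because $a^q$ is of larger order than $a$.

**Remark 3.** Assumption 1.2 of Hansen (2015) requires $P(|p|\le u)\le\psi u^\alpha$ for small $u$ and all $p$ in the sieve with unit $L^2(P)$ norm. The polynomials used for (10) below converge to zero in probability after normalization, so that assumption fails here.

## 3. INTEGRATED MEAN SQUARED ERROR

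Let $g(z)=\mathbb E(y_i\mid z_i=z)$, $e_i=y_i-g(z_i)$, and $\sigma_i^2=\mathbb E(e_i^2\mid z_i)$. Let $\widehat g_m$ be the least-squares estimator over $\mathcal P_m$, which is almost surely unique when $K_m\le n$.

Write $r_m$ for the residual from the $L^2(P)$ projection of $g$ on $\mathcal P_m$, and set $\phi_m^2=\int r_m^2dP$ and $\Omega_m=\mathbb E(x_{mi}x_{mi}'\sigma_i^2)$. The risk and its approximation are

$$IMSE_n(m)=\mathbb E\int(\widehat g_m-g)^2dP,\qquad I_n(m)=\phi_m^2+\frac{\operatorname{tr}\Omega_m}n.$$

**Assumption 2.**

1. $0<\underline\sigma^2\le\sigma_i^2\le\overline\sigma^2<\infty$.
2. $g$ is Lipschitz on $\mathcal Z$.

**THEOREM 2.** *Let Assumptions 1 and 2 hold.*

1. *If for some $\varepsilon>0$*

$$\zeta_{M_n}^2\le\Big(\frac1{q+1}-\varepsilon\Big)n\log n,\tag{3}$$

*then*

$$\sup_{1\le m\le M_n}\Big|\frac{IMSE_n(m)}{I_n(m)}-1\Big|\longrightarrow0.$$

2. *If $m=m_n$ satisfies $K_m/n\to0$ and $\liminf\zeta_m^2/(n\log n)\ge1/(q+1)$, then*

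$$IMSE_n(m)=m^{-2}\exp\Big((1+o(1))\frac{\zeta_m^2}n\Big).\tag{4}$$

*If the limit inferior exceeds $1/(q+1)$, then $IMSE_n(m)/I_n(m)\to\infty$.*

Suppose that $\zeta_m^2/(n\log n)\to t\in(0,\infty)$. Then $m=n^{1/(q+1)+o(1)}$, and there are three regimes.

| Range of $t$ | Behavior of the IMSE |
|---|---|
| $t<1/(q+1)$ | Equivalent to $I_n(m)$ |
| $1/(q+1)<t<2/(q+1)$ | Tends to zero, but exceeds $I_n(m)$ by a power of $n$ |
| $t>2/(q+1)$ | Diverges |

As an example, let $P$ be uniform on the unit ball. The operator $z'\nabla$ on $\mathcal P_m$ has trace $qmK_m/(q+1)$. The divergence theorem applied to $z\,k_m(z;P)$ then shows that $k_m(z;P)=K_m\{1+2m/(q+1)\}$ on the sphere. Hence the approximation fails at $mK_m\sim\frac12n\log n$, and mean-square consistency fails at $mK_m\sim n\log n$, for every $q\ge2$.

## 4. AVERAGING REGRESSIONS

For $w$ in the unit simplex $\mathcal W_n\subset\mathbb R^{M_n}$, let $IMSE_n(w)$ be the IMSE of $\sum_mw_m\widehat g_m$. The approximation proposed by Hansen (2015) is

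$$I_n(w)=\sum_{m=1}^{M_n}\sum_{\ell=1}^{M_n}w_mw_\ell\Big(\phi_{m\vee\ell}^2+\frac{\operatorname{tr}\Omega_{m\wedge\ell}}n\Big).$$

**THEOREM 3.** *Under Assumptions 1 and 2 and condition (3),*

$$\sup_{w\in\mathcal W_n}\Big|\frac{IMSE_n(w)}{I_n(w)}-1\Big|\longrightarrow0.\tag{5}$$

The simplex contains the individual estimators, so the constant $1/(q+1)$ is again sharp. Theorem 4 of Hansen (2015) requires $q$ derivatives of $g$ and $\phi_m>0$ for every $m$. Neither condition is needed here.

## 5. SUPPORTS WITH CORNERS

Rectangular supports are common in the series literature. For them $\zeta_m^2$ has order $K_m^2$, and the threshold involves a different power of the logarithm.

**Assumption 3.** The support $\mathcal Z$ is a convex polytope with nonempty interior in $\mathbb R^q$, $q\ge2$, on which $f$ is bounded away from zero and infinity. Assumption 2.1 holds, and $g$ has more than $q/2$ continuous derivatives on a neighborhood of $\mathcal Z$.

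**THEOREM 4.** *Under Assumption 3 there are constants $0<c_1<c_2<\infty$ with the following properties. If $K_{M_n}^2\le c_1n(\log n)^q$, then (5) holds. If $K_m^2\ge c_2n(\log n)^q$ and $K_m\le n$, then both $IMSE_n(m)$ and $IMSE_n(m)/I_n(m)$ diverge.*

## 6. PROOFS

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and may depend on parameters held fixed. Constants implicit in $O(\eta)$ do not depend on $\eta$. We write $\|p\|_A$ for the supremum norm on $A$, $\|p\|$ for the $L^2(P)$ norm, and $\|p\|_n^2=n^{-1}\sum_ip(z_i)^2$.

Let $\Delta_m(\mu)$ be the log determinant of the Gram matrix of the monomials of $\mathcal P_m$ in $L^2(\mu)$. When that matrix is invertible, the rank-one update formula gives

$$\Delta_m(\mu+\delta_z)-\Delta_m(\mu)=\log(1+k_m(z;\mu)).\tag{6}$$

Besides the classical polynomial inequalities of Markov, Bernstein, Chebyshev, and Jackson, we use three published results.

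**(A)** (Brudnyi and Ganzburg, 1973.) If $D$ is a convex body and $0\ne p\in\mathcal P_j$, then
$$\operatorname{vol}\{u\in D:|p(u)|\le\epsilon\|p\|_D\}\le4q\,\epsilon^{1/j}\operatorname{vol}D.$$

**(B)** (Siciak, 1981; see also Klimek, 1991, Chap. 5.) Let $G$ be the pluricomplex Green function of a compact set $E\subset\mathbb R^q$, so that $|p|\le\|p\|_Ee^{mG}$ on $\mathbb C^q$ for $p\in\mathcal P_m$. If $E$ is a union of nondegenerate closed balls, then $G$ is continuous and $\{G<1\}$ is bounded. Moreover, every $H$ holomorphic on $\{G<1\}$ satisfies $\limsup_j\inf_{\deg p\le j}\|H-p\|_E^{1/j}\le e^{-1}$. By the uniform boundedness principle, for each $\eta>0$,

$$\inf_{\deg p\le j}\|H-p\|_E\le C_\eta e^{-(1-\eta)j}\sup_{\{G<1\}}|H|.\tag{7}$$

If $H$ is real on $E$, we may take $p$ real.

**(C)** (Zaharjuta, 1975.) Let $E\subset\mathbb R^q$ be compact with nonempty interior. Let $W_m(E)$ be the largest absolute value of the monomial Vandermonde determinant of $\mathcal P_m$ at $K_m$ points of $E$. Then $m^{-(q+1)}\log W_m(E)$ has a finite limit.

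**Geometric preliminaries.** We may take $\rho$ to be constant outside a large ball. Call $\mathcal Z'=\{\rho'\le0\}$ a *$\delta$-perturbation* if $\rho'\ge\rho$ and $\|\rho'-\rho\|_{C^2}\le\delta$. For small $\delta$, the following constructions and Lemma 4 apply to all such sets, with uniform constants.

For some $r_0>0$, every point of $\mathcal Z$ lies in a ball of radius $r_0$ contained in $\mathcal Z$. By Markov's inequality on these balls, there is a grid $\mathcal N\subset\mathcal Z$ of $O(m^{2q})$ points such that $\|p\|_{\mathcal Z}\le2\|p\|_{\mathcal N}$ on $\mathcal P_m$. Say that $p\in\mathcal P_m$ is *peaked at $z$* if $p(z)=1$ and $\|p\|_{\mathcal Z}\le2$. Then

$$V_m>e^s\ \Longrightarrow\ \sum_ip(z_i)^2\le4e^{-s}\ \text{ for some $p$ peaked at a point of }\mathcal N.\tag{8}$$

There is a fixed $r>0$ with the following property. For each $z\in\mathcal Z$ there are a point $z^\circ$ and an orthonormal frame $\nu_1,\dots,\nu_q$ such that

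$$\Gamma(t,s)=z^\circ+\sum_{j<q}t_j\nu_j+\big(s+|t|^2/r_0\big)\nu_q$$

maps $[-r,r]^{q-1}\times[0,r]$ into $\mathcal Z$, and $z=\Gamma(0,\min\{d(z),r/2\})$. If $d(z)\le r_0/2$, take $\nu_q$ to be the inner normal at the nearest boundary point and use the tangent ball there. Otherwise any frame works.

The map $\Gamma$ is quadratic and preserves volume. The sum of squares of the first $j$ orthonormal Legendre polynomials at $t$ is at most $Cj/(j^{-1}+\sqrt{1-t^2})$. Applying this in each coordinate of the box gives

$$k_m(z;P)\le\frac{Cm^q}{m^{-1}+\sqrt{d(z)}}.\tag{9}$$

For $z\in\partial\mathcal Z$ with inner normal $\nu$, put $h_z(u)=c\{\nu'(u-z)+C|u-z|^2\}$. A Taylor expansion of $\rho$ shows that, for suitable constants, $0\le h_z\le1$ and $h_z(u)\asymp d(u)+|u-z|^2$ on $\mathcal Z$. Hence $P(h_z\le s)\le Cs^{(q+1)/2}$.

Define the polynomial $F_j$ of degree $j-1$ by $F_j(\sin^2\theta)=\{\sin j\theta/(j\sin\theta)\}^2$. It satisfies $F_j(0)=1$ and $0\le F_j(h)\le\min\{1,1/(j^2h)\}$ on $[0,1]$. Testing with $F_j(h_z)^q$, where $j=\lceil m/(2q)\rceil$, gives

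$$k_m(z;P)\ge cm^{q+1},\qquad z\in\partial\mathcal Z.\tag{10}$$

Finally, let $T_j$ be the Chebyshev polynomial. For small $s>0$ define $\psi=T_j(1+s-h_z)/T_j(1+s)$, which has degree at most $2j$. On $\mathcal Z$,

$$|\psi|\le1,\qquad|\psi|\le2e^{-j\sqrt s}\ \text{ if }h_z>s,\qquad\psi\ge e^{-2jh_z/\sqrt s}\ \text{ if }h_z\le s.\tag{11}$$

The last bound follows by integrating $(\log T_j)'(1+t)\le j/\sqrt{2t}$.

**LEMMA 4.** *For $z\in\mathcal Z$ and $1\le R\le m/10$ there is a set $B=B(z,R)\subset\mathcal Z$ with*

$$P(B)\asymp(R/m)^q\big(R/m+\sqrt{d(z)}\big)$$

*and the following properties.*

1. *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that every $p$ peaked at $z$ satisfies $P(|p|\ge e^{-C_\eta R}\mid B)\ge1-\eta$.*
2. *There is a constant $C_0$ such that, if $nP(B)\ge C_0R^q$, then with probability at least $1-2e^{-R^q}$ every $p$ peaked at $z$ satisfies $\max_i|p(z_i)|\ge e^{-C_0R}$. The same holds for a Poisson sample.*

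**Proof of Lemma 4.** In $\Gamma$ substitute $t_j=r\sin\theta_j$ and $s=r\sin^2\theta_q$. The point $z$ corresponds to $\theta^\circ=(0,\dots,0,\theta_q^\circ)$, where $\theta_q^\circ\le\pi/4$ and $\theta_q^\circ\asymp\sqrt{d(z)}$. Write $\theta=\theta^\circ+Rv/m$, and let $B$ be the image of $v\in[1,2]^q$. On this cube the map is injective, and its Jacobian in $\theta$ has order $R/m+\theta_q^\circ$. This gives the formula for $P(B)$. It also shows that $v$ has a bounded density under $P(\cdot\mid B)$.

A peaked $p$ becomes a trigonometric polynomial of degree at most $2m$ in each $\theta_j$, bounded by 2. By Bernstein's inequality its derivatives of order $j$ in $v$ are at most $2(2R)^j$. Its Taylor polynomial $H$ of degree $j-1$ at $v=0$ therefore has $H(0)=1$, and error at most $2(4eqR/j)^j$ on $[0,2]^q$.

By (A), every polynomial $H$ of degree below $j$ with $H(0)=1$ satisfies

$$P(|H|\le\epsilon\mid B)\le\eta,\qquad\epsilon=(c\eta)^j.\tag{12}$$

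Take $j=\lceil CR\rceil$, with $C$ depending on $\eta$ and so large that the Taylor error is at most $\epsilon/2$. This proves part 1.

For part 2 we use sample compression (Floyd and Warmuth, 1995; Calafiore and Campi, 2006). Take $\eta=1/16$ and $N=2j^q$, and consider $N$ independent draws from $P(\cdot\mid B)$. Suppose that some $H$ of degree below $j$ with $H(0)=1$ has $|H|\le\epsilon$ at all of them. Choose the one with the smallest Euclidean coefficient norm. By the Kuhn–Tucker conditions and Carathéodory's theorem, it is also the minimum-norm solution for a subset of at most $j^q$ draws.

There are at most $2^N$ subsets. For each subset, the remaining draws are independent of its solution. By (12) the event therefore has probability at most $2^N16^{-N/2}\le e^{-R^q}$. For $C_0$ large, Chernoff's bound shows that $B$ contains at least $N$ sample points except with probability $e^{-R^q}$. Outside these two events, every peaked $p$ exceeds $\epsilon/2$ in absolute value at some sample point. ■

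**Proof of Lemma 1.** We have $nP(B)\ge cR^{q+1}/a$. Lemma 4 and (8) give

$$\mathbb P(V_m>5e^{2C_0R})\le Cm^{2q}e^{-R^q},\qquad Ca\le R\le m/10.\tag{13}$$

This bound also holds for Poisson samples and for perturbations of $\mathcal Z$. Since $a^q\ge c\log^2n$, it proves the lemma for $C_*a\le s\le C'm$, for any fixed $C'$.

For larger $s$, apply the compression argument to the whole sample and to $\{p\in\mathcal P_m:p(z)=1\}$, $z\in\mathcal N$. This is possible since $K_m\le n/2$. By (A) on a cube containing $\mathcal Z$, each such $p$ has $P(|p|\le2e^{-s/2})\le Ce^{-s/(2m)}$. Thus for $s\ge C'm$ with $C'$ large,

$$\mathbb P(V_m>e^s)\le Cm^{2q}\big(Ce^{-s/(2m)}\big)^{n/2}\le Cm^{2q}e^{-ns/(8m)}.$$

As $n/m\ge m^{q-1}\ge a^{q-1}$, the lemma follows. ■

**Proof of Lemma 2.** Let $\Pi_\lambda$ be a Poisson process with intensity $\lambda P$, and define

$$\mathcal L(\lambda,m;\mathcal Z',z')=\mathbb EL\big(k_m(z';\Pi_\lambda|_{\mathcal Z'})\big).$$

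We use only intensities and degrees within a factor of two of $n$ and $m$, and we hold the truncation level $C_1a$ fixed. For $C_1$ large, (13) shows that on any given perturbation the truncation is inactive except with probability $e^{-ca^q}$.

Fix $z_0\in\partial\mathcal Z$ and a small $\eta>0$. Call $(\mathcal Z',z')$ *admissible* if $\mathcal Z'$ is a $\delta$-perturbation, $z'\in\partial\mathcal Z'$, and $|z'-z_0|\le\delta$.

*Step 1: Comparison of admissible pairs.* We claim that, for $\delta$ small, $m$ large, and $m'\ge(1+\eta)m$, any two admissible pairs satisfy

$$k_m(z'';P|_{\mathcal Z''})\le(1+\eta)\,k_{m'}(z';P|_{\mathcal Z'}),\tag{14}$$

$$\mathcal L(\lambda,m;\mathcal Z'',z'')\le\mathcal L((1-\eta)\lambda,m';\mathcal Z',z')+C.\tag{15}$$

Let $S$ be a rigid motion close to the identity that carries $z'$ and its normal to $z''$ and its normal. For a suitable scalar $b$ close to one, the functions $\rho''\circ S$ and $b\rho'$ have the same value and gradient at $z'$. Their Hessians differ by $o(1)$ as $\delta\to0$. Hence on $\mathcal Z$,

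$$\rho''(Su)\le b\rho'(u)+o(1)|u-z'|^2.$$

Fix a polynomial vector field $v$ with $\nabla\rho\cdot v\le-2$ near $\partial\mathcal Z$, and put

$$T(u)=Su+\vartheta|u-z'|^2v(u).$$

Choose $\vartheta$ small, and then $\delta$ smaller. For $u\in\mathcal Z'$ near $\partial\mathcal Z$ we have $\rho''(Tu)\le\rho''(Su)-\vartheta|u-z'|^2\le0$. The other points of $\mathcal Z'$ map into $\mathcal Z''$ because $T$ is close to the identity. Thus $T$ is a polynomial map of bounded degree that sends $\mathcal Z'$ injectively into $\mathcal Z''$, with $Tz'=z''$. By continuity of $f$ we may also require

$$f(Tu)\,|\det DT(u)|\ge(1-\eta/4)f(u),\qquad u\in\mathcal Z'.\tag{16}$$

Let $p\in\mathcal P_m$. Every point of $\mathcal Z$ is within $C\delta$ of a ball of radius $r_0$ in $\mathcal Z''$. Chebyshev's extrapolation bound therefore gives $\|p\|_{\mathcal Z}\le e^{\eta m/8}\|p\|_{\mathcal Z''}$ for small $\delta$.

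Let $G$ be the Green function of $\mathcal Z$. For small $\vartheta$ and $\delta$ we have $G\circ T\le1+\eta/8$ on $\{G<1\}$. So $|p\circ T|\le e^{(1+\eta/4)m}\|p\|_{\mathcal Z''}$ there. Applying (7) with $\eta/8$ yields $\widetilde p\in\mathcal P_{m'}$ with

$$\|\widetilde p-p\circ T\|_{\mathcal Z}\le Ce^{-\eta m/2}\|p\|_{\mathcal Z''}.\tag{17}$$

If $\int_{\mathcal Z''}p^2dP=1$, then (9) makes this error exponentially small, and (14) follows from (16).

For (15), note that by (16) the preimage in $\mathcal Z'$ of $\Pi_\lambda$ contains, after thinning, a copy of $\Pi_{(1-\eta)\lambda}|_{\mathcal Z'}$. Except with probability $e^{-ca^q}$, the process $\Pi_\lambda$ has at most $4n$ points, and $\int_{\mathcal Z''}p^2d\Pi_\lambda\le1$ implies $\|p\|_{\mathcal Z''}\le e^{Ca}$. Since $a=o(m)$, the error in (17) is then at most $1/n$. The sum of $\widetilde p^{\,2}$ over the copy is at most 3, and $p(z'')^2\le2\widetilde p(z')^2+1$. Thus $1+k_m$ at $z''$ is at most six times $1+k_{m'}$ at $z'$. This proves (15).

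*Step 2: Removing a piece of the support.* Take a smooth $\chi\ge0$ supported within $\delta$ of $z_0$, with $\chi(z_0)>0$ and $\|\chi\|_{C^2}\le\delta$. Put $\mathcal Z_t=\{\rho+t\chi\le0\}$ for $0\le t\le1$, and $A=\mathcal Z\setminus\mathcal Z_1$. Each $u\in A$ lies on the boundary of $\mathcal Z_{t(u)}$, where $t(u)=-\rho(u)/\chi(u)$, and this pair is admissible. The level sets of $t(\cdot)$ have probability zero.

Let $D_m=\Delta_m(P)-\Delta_m(P|_{\mathcal Z_1})$. The Gram matrix $Q$ of $P|_{\mathcal Z_t}$ is continuous and monotone in $t$. Integrating $d\log\det Q=\operatorname{tr}(Q^{-1}dQ)$ gives

$$D_m=\int_Ak_m(u;P|_{\mathcal Z_{t(u)}})\,dP(u).\tag{18}$$

In the sample, add the points of $A$ in decreasing order of $t(u)$. By (6),

$$\Delta_m(\Pi_\lambda)-\Delta_m(\Pi_\lambda|_{\mathcal Z_1})=\sum_{u\in\Pi_\lambda\cap A}\log\big(1+k_m(u;\Pi_\lambda|_{\mathcal Z_{t(u)}}-\delta_u)\big).\tag{19}$$

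By (9) and (13), on each of $\mathcal Z$ and $\mathcal Z_1$ the sample Gram matrix lies between $e^{-Ca}$ and $e^{Ca}$ times the population Gram matrix, except with probability $e^{-ca^q}$. The left side of (19) is then $D_m+O(K_ma)$.

We use the Mecke formula $\mathbb E\sum_{u\in\Pi_\lambda}H(u,\Pi_\lambda-\delta_u)=\lambda\int\mathbb EH(u,\Pi_\lambda)\,dP(u)$, valid for measurable $H\ge0$ (Last and Penrose, 2017, Chap. 4). It shows first that the probability that any term in (19) exceeds $C_1a$ is at most $\lambda e^{-ca^q}$. Truncating the terms and applying it again, we obtain

$$\lambda\int_A\mathcal L(\lambda,m;\mathcal Z_{t(u)},u)\,dP(u)=D_m+O(K_ma)=D_m+o(m^{q+1}).\tag{20}$$

*Step 3: Limits.* For $E=\mathcal Z$ or $\mathcal Z_1$, the Gram determinant of $P|_E$ is $1/K_m!$ times the integral of the squared Vandermonde determinant. Applying (9) in each of the $K_m$ arguments shows that

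$$\Delta_m(P|_E)=2\log W_m(E)+O(K_m\log m).$$

By (C), $D_m/(m^{q+1}P(A))$ converges to a number $\kappa_\eta$. By (9), (10), and (18), $\kappa_\eta$ is bounded above and below by positive constants independent of $\eta$.

Now average (14) and (15), in both directions, over the pairs $(\mathcal Z_{t(u)},u)$. Use (18) and (20) at degrees $(1+O(\eta))m$ and intensities $(1+O(\eta))\lambda$. Uniformly over admissible pairs, both

$$\frac{k_m(z';P|_{\mathcal Z'})}{m^{q+1}}\quad\text{and}\quad\frac{\lambda\,\mathcal L(\lambda,m;\mathcal Z',z')}{m^{q+1}}\quad\text{equal}\quad\kappa_\eta+O(\eta)+o(1).\tag{21}$$

Take $\mathcal Z'=\mathcal Z$. Since $\eta$ is arbitrary and $\partial\mathcal Z$ is compact, both ratios converge uniformly to the same continuous positive function $\kappa$.

A point $z$ near the boundary lies on the boundary of the perturbation $\{\rho\le\rho(z)\}$. Monotonicity in the measure and (21) give the upper bounds at such points. At a fixed distance from the boundary, (9) gives $k_m(z;P)=O(m^q)$. This proves part 1 and the Poisson version of part 2.

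Finally, we can couple $\Pi_{(1-\eta)n}\le X\le\Pi_{(1+\eta)n}$ except with probability $e^{-cn}$. Part 2 for $X$ follows by monotonicity. ■

**Proof of Lemma 3.** Put $\tau=4e^{-(\kappa^*+\varepsilon)a}$. Let $E_z$ be the event that $\sum_ip(z_i)^2\le\tau$ for some $p$ peaked at $z$. By (8) it is enough to prove $\mathbb P(E_z)\le e^{-ca^q}$ uniformly in $z$.

Fix a small $\eta>0$. Set $R=\vartheta a$, where the constant $\vartheta$ satisfies $C_\eta\vartheta\le\eta$ and $2C_0\vartheta<\kappa^*$ in the notation of Lemma 4. Let $B=B(z,R)$. If $\sqrt{d(z)}\ge C_2a/m$ for a large constant $C_2$, then $nP(B)\ge C_0R^q$, and Lemma 4 gives the required bound. We may therefore assume $\sqrt{d(z)}<C_2a/m$, in which case $nP(B)\asymp a^q$.

*Step 1: Localization.* Let $h$ be the function $h_{\bar z}$ at the boundary point $\bar z$ nearest to $z$. Then $h\le C(a/m)^2$ on $B$. Use (11) with $j=\lfloor\eta m/2\rfloor$ and $s=(C_3a/m)^2$, and let $U=\{u\in\mathcal Z:h(u)\le s\}$. For $C_3$ large, $B\subset U$ and

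$$\psi\ge e^{-\eta a}\ \text{on }B,\qquad8n\psi^2\le\tau\ \text{on }\mathcal Z\setminus U,\qquad nP(U)\le Ca^q.\tag{22}$$

Put $m'=\lceil(1+\eta)m\rceil$.

Except with probability $e^{-cn}$, the sample can be coupled to contain the sum of two independent Poisson processes, $\Pi$ with intensity $(1-2\eta)nP$ and $\Pi'$ with intensity $\eta nP$. Let $N=\lfloor\eta nP(B)/2\rfloor\asymp a^q$. Using $\Pi'$, we can construct iid draws $u_1,\dots,u_N$ from $P(\cdot\mid B)$, independent of $\Pi$, such that

$$\Pi+\sum_{i\le N}\delta_{u_i}\le X\tag{23}$$

except with probability $e^{-ca^q}$.

For any measure $\mu\ge\tau P$ and any $u\in\mathcal Z$,

$$0\le\log(1+k_{m'}(u;\mu))\le\log(1+\zeta_{m'}^2/\tau)\le Ca.\tag{24}$$

Lemma 2, (13), and (24) give $\mathbb E\log(1+k_{m'}(u;\tau P+\Pi))\le(\kappa^*+O(\eta))a$ for $u\in B$. The restrictions of $\Pi$ to $U$ and its complement are independent, and $\Pi$ has at most $2n$ points with probability tending to one. Hence there is a *deterministic* configuration $\xi$ of at most $2n$ points in $\mathcal Z\setminus U$ such that $\mu_0=\tau P+\xi+\Pi|_U$ satisfies

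$$\mathbb E\int\log(1+k_{m'}(u;\mu_0))\,P(du\mid B)\le(\kappa^*+O(\eta))a.\tag{25}$$

*Step 2: Concentration.* Let $\mu_i=\mu_0+\delta_{u_1}+\dots+\delta_{u_i}$ and

$$\Psi=\Delta_{m'}(\mu_N)-\Delta_{m'}(\mu_0)=\sum_{i=1}^N\log(1+k_{m'}(u_i;\mu_{i-1})).$$

By monotonicity and (25), $\mathbb E\Psi\le N(\kappa^*+O(\eta))a$.

By (6) and (24), inserting, deleting, or moving one point changes $\Psi$ by at most $Ca$. Split $\Pi|_U$ into $N$ independent identically distributed Poisson processes. By (22), their sizes $N_i$ have bounded means. Reveal these processes one at a time, and then the $u_i$. The resulting martingale differences of $\Psi/a$ are bounded by $C(1+N_i)$ in the first stage and by $C$ in the second. They therefore have uniformly bounded conditional exponential moments, and Bernstein's martingale inequality gives

$$\mathbb P(\Psi>\mathbb E\Psi+\eta Na)\le e^{-cN}.$$

Now let

$$\overline\Psi=\sum_{i=1}^N\int\log(1+k_{m'}(u;\mu_{i-1}))\,P(du\mid B).$$

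Then $\Psi-\overline\Psi$ is a sum of $N$ martingale differences bounded by $Ca$. Combining Azuma's inequality with the preceding bound,

$$\overline\Psi\le N(\kappa^*+O(\eta))a\tag{26}$$

except with probability $e^{-ca^q}$.

*Step 3: Contradiction.* Suppose that $E_z$ and (23) hold, and let $p$ be the polynomial in $E_z$. Then $p\psi\in\mathcal P_{m'}$, and (22) gives $\int(p\psi)^2d\mu_i\le6\tau$ for every $i\le N$. By Lemma 4 and (22), $|p\psi|\ge e^{-2\eta a}$ on a subset of $B$ with conditional probability at least $1-\eta$. Therefore

$$\overline\Psi\ge N(1-\eta)\big\{(\kappa^*+\varepsilon-4\eta)a-\log24\big\}.$$

For $\eta$ small relative to $\varepsilon$, this contradicts (26). ■

**Proof of Theorem 1.** First assume (2). Call an event *negligible* if its probability is $O(e^{-Ca})$ for every $C$. By Lemma 1, every moment of $nV_m$ is $e^{O(a)}$. By the Cauchy–Schwarz inequality, negligible events can thus be ignored in the expectation of any quantity bounded by a power of $nV_m$. For the upper bounds it suffices to show that, for each $\varepsilon>0$, outside a negligible event,

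$$\|\widehat Q_m^{-1}\|_S\le e^{(\kappa^*+\varepsilon)a}.\tag{27}$$

If $a>\log^{3/2}n$, this follows from (1) and Lemma 3. Suppose that $a\le\log^{3/2}n$, and define

$$J_m=\{z\in\mathcal Z:k_m(z;P)>n/\log^6n\}.$$

The matrices $x_{mi}x_{mi}'1(z_i\notin J_m)$ have norm at most $n/\log^6n$ and mean at most the identity. By the matrix Bernstein inequality (Tropp, 2012), their average is within $\log^{-2}n$ of their mean except with probability $2K_me^{-c\log^2n}$. On that event,

$$(1-\log^{-2}n)\|p\|^2\le\|p\|_n^2+\int_{J_m}p^2dP,\qquad p\in\mathcal P_m.\tag{28}$$

This step is valid for any degree and any support.

By (9),

$$J_m\subset\{z:d(z)\le m^{-2}\log^{16}n\}.\tag{29}$$

For $z\in J_m$, take $\psi$ from (11) at the nearest boundary point, with $j=\lfloor\eta m/2\rfloor$ and $s=m^{-2}\log^{40}n$. Then $\psi(z)^2\ge1/2$, and $\psi(u)^2\le1/n$ when $|u-z|>C\sqrt s$. With $m'=\lceil(1+\eta)m\rceil$,

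$$p(z)^2\le2V_{m'}\sum_ip(z_i)^2\big\{1(|z_i-z|\le C\sqrt s)+n^{-1}\big\}.$$

The part of $J_m$ within $C\sqrt s$ of a given point has probability at most $Cs^{(q+1)/2}\le(\log n)^C/n$. Integration gives $\int_{J_m}p^2dP\le(\log n)^CV_{m'}\|p\|_n^2$. Since $\|\widehat Q_m^{-1}\|_S=\sup_p\|p\|^2/\|p\|_n^2$, inequality (27) follows from (28) and Lemma 3 with $\eta$ small.

For the lower bounds, let $z$ maximize $\kappa$. The variable $L(k_m(z;X))/a$ is bounded, its mean tends to $\kappa^*$, and it exceeds $\kappa^*+\varepsilon$ with probability tending to zero for each $\varepsilon>0$. It therefore converges to $\kappa^*$ in probability. Now use (1) and $\zeta_m^2/n=(\kappa^*+o(1))a$. The lower bound in probability implies the lower bound for moments.

By passing to subsequences, it remains to consider $a=o(\log n)$. The norm $\|\widehat Q_m^{-1}\|_S$ is at least one and increases with $m$. Compare it with the norm at a degree for which $a\sim\eta\log n$, and let $\eta\to0$. ■

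**LEMMA 5.** *Suppose that Assumption 2.1 holds, $g$ is bounded, $K_{M_n}\le n$, and $\zeta_{M_n}\le n$. Suppose also that $\mathbb E\|\widehat Q_{M_n}^{-1}\|_S^2$ is bounded by a power of $n$, and that $\mathbb P(\|\widehat Q_{M_n}^{-1}\|_S>b_n)=O(n^{-C})$ for every $C$. If*

$$b_n\big\{\zeta_m^2P(J_m)+n\phi_m^2\big\}\le K_m/\log^2n\tag{30}$$

*for every $m\le M_n$ with $J_m\ne\emptyset$, then (5) holds.*

**Proof of Lemma 5.** Let $S_m=n^{-1}\sum_ix_{mi}e_i$ and $U_m=n^{-1}\sum_ix_{mi}r_m(z_i)$. Then

$$\widehat g_m-g=x_m'S_m-r_m+x_m'R_m,\qquad R_m=(\widehat Q_m^{-1}-I)S_m+\widehat Q_m^{-1}U_m.$$

Conditioning on the regressors and using $\mathbb E\widehat Q_m=I$,

$$\mathbb E\big|(\widehat Q_m^{-1}-I)S_m\big|^2\le\frac{\overline\sigma^2}n\big(\mathbb E\operatorname{tr}\widehat Q_m^{-1}-K_m\big).$$

Summing (28) over a basis that is orthonormal in $\|\cdot\|_n$ gives

$$(1-\log^{-2}n)\operatorname{tr}\widehat Q_m^{-1}\le K_m+\|\widehat Q_m^{-1}\|_S\,\zeta_m^2P(J_m).\tag{31}$$

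Since least squares is an orthogonal projection in $\|\cdot\|_n$,

$$|\widehat Q_m^{-1}U_m|^2\le\|\widehat Q_m^{-1}\|_S\|r_m\|_n^2.\tag{32}$$

Also $\|r_m\|_{\mathcal Z}\le C\zeta_m$. Thus the events on which (28) or the bound $b_n$ fails contribute $O(n^{-C})$ to these expectations, for every $C$.

If $J_m=\emptyset$, then (28) gives $\|\widehat Q_m^{-1}\|_S\le2$, and $\mathbb E|U_m|^2\le\zeta_m^2\phi_m^2/n\le\phi_m^2/\log^6n$. If $J_m\ne\emptyset$, use (30) and (32). In both cases, together with (31),

$$\mathbb E|R_m|^2\le\frac C{\log^2n}\Big(\phi_m^2+\frac{K_m}n\Big).\tag{33}$$

Because the bases are nested, $\mathbb E\|\sum_mw_m(x_m'S_m-r_m)\|^2=I_n(w)$ exactly. By Minkowski's inequality and (33),

$$\big|IMSE_n(w)^{1/2}-I_n(w)^{1/2}\big|\le\frac C{\log n}\sum_mw_m\big(\phi_m+\sqrt{K_m/n}\big).\tag{34}$$

For numbers $0\le t_m\le C$, let $H(t)=\sum_mw_m1(t_m>t)$. Then $\sum_mw_mt_m=\int H\,dt$ and $\sum_{m,\ell}w_mw_\ell(t_m\wedge t_\ell)^2=\int2tH^2dt$. Splitting the first integral at $n^{-1/2}$ and applying Cauchy–Schwarz,

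$$\sum_mw_mt_m\le n^{-1/2}+C\Big\{\log n\sum_{m,\ell}w_mw_\ell(t_m\wedge t_\ell)^2\Big\}^{1/2}.$$

Apply this to $t_m=\phi_m$ and to $t_m=\sqrt{K_m/n}$. Since $\operatorname{tr}\Omega_m\ge\underline\sigma^2K_m$, the right side of (34) is at most $C\{I_n(w)/\log n\}^{1/2}$. This proves (5). ■

**Proof of Theorems 2 and 3.** For Theorem 3 we may take $M_n$ to be the largest degree allowed by (3), so that it satisfies (2). By Lemma 1 and (27), the probability and moment conditions of Lemma 5 hold with $b_n=n^{1/(q+1)-\varepsilon/2}$.

If $m\le M_n$ and $J_m\ne\emptyset$, then $m=n^{1/(q+1)+o(1)}$. Extending $g$ to a Lipschitz function on a cube and applying Jackson's theorem gives $\phi_m\le C/m$. Together with (29),

$$\zeta_m^2P(J_m)+n\phi_m^2\le n^{1+o(1)}m^{-2}=K_m\,n^{-1/(q+1)+o(1)}.$$

This verifies (30). Theorem 3 follows, and it contains part 1 of Theorem 2.

Under the conditions of part 2, (2) holds. Conditioning on the regressors and using (32),

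$$\frac{\underline\sigma^2}n\mathbb E\operatorname{tr}\widehat Q_m^{-1}\le IMSE_n(m)\le\phi_m^2+\frac{\overline\sigma^2}n\mathbb E\operatorname{tr}\widehat Q_m^{-1}+\mathbb E\big(\|\widehat Q_m^{-1}\|_S\|r_m\|_n^2\big).\tag{35}$$

If $a>\log^{3/2}n$, powers of $n$ are $e^{o(a)}$, and the upper bound in (4) follows from Theorem 1. Otherwise (27), (29), and (31) bound the right side of (35) by $CK_m/n+m^{-2}e^{(\kappa^*+o(1))a}$. The first term is $m^{-2}n^{1/(q+1)+o(1)}$, which is absorbed by the second.

For the lower bound, fix a small $\varepsilon>0$. The set of $z\in\partial\mathcal Z$ with $\kappa(z)>\kappa^*-\varepsilon$ has positive surface measure. For such $z$, Lemmas 2 and 3 show that the positive part of $\kappa^*+\varepsilon-L(k_m(z;X))/a$ has mean at most $2\varepsilon+o(1)$. Hence with probability at least $1/2$,

$$k_m(z;X)\ge e^{(\kappa^*-6\varepsilon)a}\qquad\text{and}\qquad V_m\le e^{(\kappa^*+\varepsilon)a}.$$

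On this event, apply Markov's polynomial inequality to the polynomial attaining $k_m(z;X)$. It shows that $k_m(u;X)\ge k_m(z;X)/4$ along the inner normal at $z$, up to distance $cm^{-2}e^{-4\varepsilon a}$. Integrating in normal coordinates,

$$\mathbb E\int k_m(u;X)\,dP(u)\ge cm^{-2}e^{(\kappa^*-10\varepsilon)a}.$$

With (1) and (35) this proves (4). The last assertion follows since $I_n(m)\le Ca/m$ and $m=(an)^{1/(q+1)}$. ■

**Proof of Theorem 4.** Markov's inequality for convex bodies again gives (8). Each $z\in\mathcal Z$ is a vertex of a parallelepiped in $\mathcal Z$ with edges $v_1,\dots,v_q$ and volume at least $c$. Repeat the proof of Lemma 4 with the map $\theta\mapsto z+\sum_jv_j\sin^2\theta_j$ and $\theta^\circ=0$. The only change is that $P(B)\asymp(R/m)^{2q}$. Lemma 1 therefore holds, with the same proof, when $a$ is redefined as $m^2/n^{1/q}$.

Triangulate $\mathcal Z$ without adding vertices. In a simplex containing $z$, let $t_0$ be its largest barycentric coordinate and $t_1,\dots,t_q$ the others. In the latter coordinates the box $\prod_j[0,t_j+1/(q(q+1))]$ lies in the simplex. The Legendre bound used for (9) gives

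$$k_m(z;P)\le Cm^{2q-1}\min\{m,d_0(z)^{-1/2}\},$$

where $d_0$ is the distance to the nearest vertex of $\mathcal Z$.

Take $M_n$ to be the largest degree with $K_{M_n}^2\le c_1n(\log n)^q$. For $m\le M_n$ the last bound gives $P(J_m)\le(\log n)^Cm^{-2q}$. It also shows that $J_m$ is empty unless $m=n^{1/(2q)+o(1)}$.

By (28), $\|\widehat Q_{M_n}^{-1}\|_S\le2+2nP(J_{M_n})V_{M_n}$. Hence, for any given $\delta>0$, Lemma 1 allows $b_n=n^\delta$ in Lemma 5 once $c_1$ is small. Jackson's theorem gives $\phi_m\le Cm^{-s}$ for some $s>q/2$. When $J_m\ne\emptyset$, the expression in braces in (30) is therefore at most $n^{o(1)}(1+m^{2q-2s})$. Since $K_m\asymp m^q$, condition (30) holds for small $\delta$. This proves the first assertion.

For the second assertion, $I_n(m)$ is bounded and $\operatorname{tr}\widehat Q_m^{-1}$ increases with $m$. By the lower bound in (35), it suffices to show that $n^{-1}\mathbb E\operatorname{tr}\widehat Q_m^{-1}\to\infty$ at the smallest $m$ with $K_m^2\ge c_2n(\log n)^q$.

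Place a vertex at the origin. Choose a linear function $h$ with $0\le h\le1$ and $h(u)\asymp|u|$ on $\mathcal Z$. Put $j=\lfloor\vartheta m^2/n^{1/q}\rfloor$ and $b=\lfloor m/(2j)\rfloor$. For a small constant $c$, we have $F_b(h)\ge1/2$ on $\mathcal Z\cap\{h\le c/b^2\}$.

Let $p_0\in\mathcal P_j$ have supremum norm one on that set. Chebyshev's bound along rays from the origin gives $|p_0|\le(Cb^2h)^j$ on the rest of $\mathcal Z$. Hence $p=p_0F_b(h)^{2j}$ belongs to $\mathcal P_m$ and, for a large constant $C_4$,

$$\|p\|_{\mathcal Z}\ge4^{-j},\qquad|p|\le\Big(\frac C{b^2h}\Big)^j\le(4e)^{-j}\ \text{ where }h\ge C_4/b^2.$$

The expected number of observations with $h<C_4/b^2$ is at most $Cnb^{-2q}\le C\vartheta^qj^q$. For small $\vartheta$, with probability at least $1/2$ there are fewer than $K_j$ of them. We can then choose $p_0$ to vanish at all of them, which gives $V_m\ge e^{2j}/n$. For $c_2$ large we have $j\ge2\log n$. By (1),

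$$\frac1n\mathbb E\operatorname{tr}\widehat Q_m^{-1}\ge\frac{e^{2j}}{2n\zeta_m^2}\longrightarrow\infty.\qquad\blacksquare$$

## REFERENCES

Adcock, B., R.B. Platte, & A. Shadrin (2019) Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA Journal of Numerical Analysis* 39, 1360–1390.

Belloni, A., V. Chernozhukov, D. Chetverikov, & K. Kato (2015) Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics* 186, 345–366.

Berman, R. & S. Boucksom (2010) Growth of balls of holomorphic sections and energy at equilibrium. *Inventiones Mathematicae* 181, 337–394.

Brudnyi, Yu.A. & M.I. Ganzburg (1973) On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7, 345–356.

Calafiore, G.C. & M.C. Campi (2006) The scenario approach to robust control design. *IEEE Transactions on Automatic Control* 51, 742–753.

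Chen, X. & T.M. Christensen (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics* 188, 447–465.

Cohen, A., M.A. Davenport, & D. Leviatan (2013) On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13, 819–834.

Coppersmith, D. & T.J. Rivlin (1992) The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis* 23, 970–983.

Floyd, S. & M. Warmuth (1995) Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* 21, 269–304.

Hansen, B.E. (2015) The integrated mean squared error of series regression and a Rosenthal Hilbert-space inequality. *Econometric Theory* 31, 337–361.

Ing, C.-K. & C.-Z. Wei (2003) On same-realization prediction in an infinite-order autoregressive process. *Journal of Multivariate Analysis* 85, 130–155.

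Klimek, M. (1991) *Pluripotential Theory*. Oxford University Press.

Last, G. & M. Penrose (2017) *Lectures on the Poisson Process*. Cambridge University Press.

Mourtada, J. (2022) Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50, 2157–2178.

Newey, W.K. (1997) Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics* 79, 147–168.

Rakhmanov, E.A. (2007) Bounds for polynomials with a unit discrete norm. *Annals of Mathematics* 165, 55–88.

Siciak, J. (1981) Extremal plurisubharmonic functions in $\mathbb C^n$. *Annales Polonici Mathematici* 39, 175–211.

Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Xu, Z. & X. Zhang (2024) Stability of least squares approximation under random sampling. arXiv:2407.10221.

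Zaharjuta, V.P. (1975) Transfinite diameter, Čebyšev constants, and capacity for compacta in $\mathbb C^n$. *Mathematics of the USSR-Sbornik* 25, 350–364.
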